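\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newcommand{\sH}{\mathbb{H}}
\newcommand{\sC}{\mathbb{C}}
\newcommand{\aW}{\mathfrak{W}}
\newcommand{\aR}{\mathfrak{R}}
\newcommand{\pA}{p_{\mathrm{A}}}
\newcommand{\pU}{p_{\mathrm{U}}}
\newcommand{\DR}{\Delta_{\mathrm{R}}}
\newcommand{\cN}{c_{\mathrm{N}}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Threshold Structure in the Hammar--Stadler\\
Recovery Model through a Regret Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Hammar and Stadler's threshold theorem for
intrusion recovery. In their model, a controller sees noisy alerts from a
node that is healthy, compromised, or crashed. We assume that the transition
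parameters lie in $(0,1)$, that the attack and update probabilities sum to at
most one, and that every observation is possible in both live states. We
prove that some optimal strategy recovers the node exactly when the belief in
a compromise reaches a time-dependent threshold. The proof rests on one
observation: a plan that is optimal for an uncertain belief loses at most the
price of one recovery if the node is in fact healthy. It needs only Bellman's
equation and affine functions of one variable, and it removes two of the five
original assumptions. Because a crash is absorbing, the original average cost
does not separate strategies. We therefore prove optimality for the total
cost over any finite or infinite horizon, and deduce it for the average cost,
both as originally stated and with replacement of crashed nodes.
\end{abstract}

\section{Introduction}
A replicated service survives intrusions only as long as compromised replicas
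are restored quickly enough. Restoring a replica has a price, and the
evidence of a compromise is noisy. Deciding when to act is thus a partially
observed control problem.

Hammar and Stadler formulate this problem as the local level of their
\textsc{tolerance} architecture \cite{hs}. Their main structural result
\cite[Thm.~1]{hs} says that an optimal controller can be found among those
that compare the probability of a compromise with a threshold. Their recovery
algorithm searches over such thresholds.

The argument in \cite[App.~B]{hs} has four parts: (\textit{i}) an existence
theorem for average-cost problems; (\textit{ii}) a reduction to a finite
horizon; (\textit{iii}) a theorem on connected decision regions, which
requires total positivity and submodularity; and (\textit{iv}) a theorem on
monotone value functions, which shows that recovery is optimal when a
compromise is certain.

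In this paper, we replace all four parts with one inequality about the
\textit{healthy} state (Lemma~\ref{lem}). That state is the convenient one to
study, because there the two actions have the same effect and differ only in
price. Our contributions are:
\begin{enumerate}
\item We prove the threshold theorem from first principles, using only
assumptions A, B, and D of \cite{hs}, which are restated in
\S\ref{sec:model}. Total positivity (E) and the inequality between the crash
probabilities (C) are not needed.
\item Under the same assumptions, the proof covers the total cost over every
horizon and the average cost with replacement of crashed nodes
(Thm.~\ref{thm}, Cor.~\ref{cor}).
\end{enumerate}

\section{The Intrusion Recovery Use Case}
A node runs a service replica and a controller. The controller reads
intrusion alerts but cannot see whether the replica is compromised. In each
time-step it either waits or recovers the replica, and a recovery is
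mandatory at fixed intervals. A node that crashes is evicted. The nodes in
\cite{hs} evolve and are optimized independently, so we treat a single node.

\section{Formalizing Intrusion Recovery\\As a Control Problem}
\label{sec:model}
\noindent\textbf{Notation.} We follow \cite{hs} and omit the node index. The
\textit{live} states are $\sH=0$ (healthy) and $\sC=1$ (compromised), and
$\emptyset$ is the crashed state. The actions are $\aW=0$ (wait) and $\aR=1$
(recover). Random variables are capitalized.

\subsection{The Local Level: Controlling Intrusion Recovery}
The transition law \cite[Eq.~2]{hs} factors into two stages. First, whatever
the action, a node in a live state $s$ survives the step with probability
$r_s$, where $r_{\sH}\triangleq1-p_{\mathrm{C}_1}$ and
$r_{\sC}\triangleq1-p_{\mathrm{C}_2}$. Otherwise it enters $\emptyset$ for
good. Second, a surviving node is compromised at the next step with
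probability
\begin{equation}\label{eq:dyn}
\begin{cases}
1-\pU & \text{if }(s,a)=(\sC,\aW),\\
\pA & \text{otherwise.}
\end{cases}
\end{equation}
Here $\pA$ and $\pU$ are the attack and update probabilities.

At time $t$ the controller observes $o_t\sim Z(\cdot\mid s_t)$ in a set
$\mathcal{O}\subseteq\mathbb{N}_0$. It then chooses $a_t$ and pays
\begin{equation*}
\cN(s_t,a_t)\triangleq\eta s_t(1-a_t)+a_t,\qquad\eta\geq1.
\end{equation*}
(This timing is that of the belief and Bellman equations in \cite{hs}.) The
cost is specified only for live states, and an evicted node pays nothing. The
\textit{belief} $b_t$ is the probability that a live node is compromised,
given the history up to $o_t$. Let $N$ be the number of steps for which the
node is alive, and let $\DR\in\{1,2,\dots,\infty\}$.

\begin{problem}[{Optimal Intrusion Recovery \cite[Prob.~1]{hs}}]\label{prob}
Starting from $b_1=\pA$, minimize $\E_\pi[J]$, where
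\begin{equation*}
J\triangleq\lim_{T\to\infty}\frac1T\sum_{t=1}^{\min(T,N)}\cN(S_t,A_t),
\end{equation*}
over the strategies $\pi$ that satisfy
\begin{equation}\label{eq:btr}
a_t=\aR\quad\text{whenever $t$ is a multiple of $\DR$}.
\end{equation}
\end{problem}

With positive crash probabilities, $N$ is finite almost surely, and so $J=0$
for every strategy. The substance of the threshold theorem therefore lies in
the total cost
\begin{equation*}
J_T(\pi)\triangleq\E_\pi\Bigg[\sum_{t=1}^{\min(T,N)}c(S_t,A_t)\Bigg].
\end{equation*}
Indeed, the proof in \cite[App.~B]{hs} works with $J_T/T$ for $c=\cN$ and
$T=\DR$. We allow every horizon and more general costs.

\begin{theorem}\label{thm}
Assume
\begin{align}
&\pA,\pU,p_{\mathrm{C}_1},p_{\mathrm{C}_2}\in(0,1),\tag{A}\\
&\pA+\pU\leq1,\tag{B}\\
&Z(o\mid s)>0\quad\forall o\in\mathcal{O},\ s\in\{\sH,\sC\}.\tag{D}
\end{align}
Let $c$ be any real cost function on $\{\sH,\sC\}\times\{\aW,\aR\}$ with
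$c(\sH,\aR)=c(\sH,\aW)+1$, for instance $\cN$. Then, for all
$T,\DR\in\{1,2,\dots,\infty\}$, there are thresholds
$\alpha^\star_t\in[0,1]$ such that the strategy
\begin{equation}\label{eq:thr}
\pi^\star_t(b_t)=\aR\iff b_t\geq\alpha^\star_t
\end{equation}
satisfies \eqref{eq:btr} and minimizes $J_T$ among all strategies that do.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:thm}.
\end{proof}

\begin{corollary}\label{cor}
Assume A, B, and D, and let $c=\cN$. Subject to \eqref{eq:btr}, each of the
following is minimized by a strategy of the form \eqref{eq:thr}:
\begin{enumerate}
\item[(i)] the objective of Prob.~\ref{prob};
\item[(ii)] the cost per live step,
$\bar J(\pi)\triangleq J_\infty(\pi)/\E_\pi[N]$.
\end{enumerate}
The thresholds can be taken $\DR$-periodic in $t$, and constant if
$\DR=\infty$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:cor}.
\end{proof}

Part (i) is \cite[Thm.~1]{hs} without assumptions C and E. Part (ii) gives a
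meaningful average: by the renewal--reward theorem, $\bar J$ is the long-run
cost per step when each crashed node is replaced by a new one that restarts
the clock and the strategy.

The idea behind Thm.~\ref{thm} is as follows. The cost of a fixed plan is a
line over the belief interval, and one line serves as the best way to recover
at every belief. Lemma~\ref{lem} shows that every line that is optimal
somewhere in $(0,1)$ starts, at $b=0$, no higher than this recovery line.
Hence, if it lies below the recovery line at $b$, it does so on all of
$(0,b]$.

\noindent\textbf{Remark.} Part (i) does not depend on our convention for
crashed nodes. Suppose that the controller keeps acting after a crash and
pays some $c(\emptyset,a)$. Only these payments affect the long-run average,
so it is optimal to take the action that is cheaper in $\emptyset$ whenever
\eqref{eq:btr} permits. Since $b_t<1$, this is \eqref{eq:thr} with all
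thresholds in $\{0,1\}$.

\subsection{The Global Level: Controlling the Replication Factor}
The replication problem in \cite{hs} is fully observed, and
\cite[Thm.~2]{hs} is a separate statement about it. We do not reprove that
statement. Appendix~\ref{app:global} shows that its four assumptions, read as
conditions on a general transition kernel, do not imply its conclusion.

\section{Related Work}
Threshold rules for hidden deterioration go back at least to Girshick and
Rubin \cite{gr}. We discuss the two lines of work closest to ours.

\subsection{Threshold Structure through Concavity}
The shortest classical argument treats a two-state machine whose replacement
has a constant total cost. The value function is concave, so replacement is
optimal on an interval of beliefs, and one then checks that this interval, if
nonempty, contains $b=1$. Arguments of this kind appear in
\cite{ross,lovejoyconvex,abad}. For two-state machines it is also known that
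total positivity can be avoided \cite{gn07,benzvi}.

Our proof is closest to this argument. We borrow the representation of plans
by lines, due to Smallwood and Sondik \cite{ss}, and the comparison with the
replacement line. What changes is the check at $b=1$, for which we substitute
a bound at $b=0$. We know of no earlier statement of this bound. Its form, a
fixed cost that limits the gap between a function and its tangents, recalls
Scarf's $K$-convexity \cite{scarf}.

\subsection{Threshold Structure through Monotonicity}
The proof in \cite{hs} follows the approach based on stochastic orders
\cite{albright,lovejoymono,vk}, which establishes a monotone value function.
State-dependent crashes obstruct this step, because a compromised node may
crash sooner and thereby stop incurring costs.

For an example, take $c=\cN$, $\pA=0.1$, $\pU=0.02$,
$p_{\mathrm{C}_1}=10^{-5}$, and $p_{\mathrm{C}_2}=10^{-3}$, which satisfy
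assumptions A--C of \cite{hs}. We use the notation of
Appendix~\ref{app:belief}, in which the survival probability $r(b)$ is now
strictly decreasing. If $\eta=2$ and $T=\DR=2$, then
$V_1(b)=\min(2b,1)+r(b)$, which decreases on $[\frac12,1]$. If $\eta=1$,
$\DR=2$, and $T=3$, then $V_2(b)=1+r(b)\pA$. In the latter case waiting is
strictly better than recovery at $t=1$ and $b=1$, since both cost $1$ and
$V_2(1-\pU)<V_2(\pA)$. Thus neither monotonicity nor recovery at $b=1$ holds
in the generality of Thm.~\ref{thm}.

Other related results concern different models. Makis and Jiang \cite{mj}
treat replacement with observable failures as an optimal stopping problem.
Hammar \cite{thesis} derives threshold best responses for a game version of
intrusion recovery. Avrachenkov, Piunovskiy, and Zhang \cite{apz} obtain
thresholds in the elapsed time when nothing is observed between restarts.

\section{Conclusion and Future Work}
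Under assumptions A, B, and D, the threshold structure of intrusion recovery
follows from a bound on the regret of optimal plans at a healthy node. The
proof leaves open whether B is necessary. It also does not address whether
the thresholds are monotone in time, as asserted in \cite[Cor.~1]{hs}; in a
related model they need not be \cite{gn96}.

\appendices

\section{Belief Computation and Bellman's Equation}\label{app:belief}
This appendix fixes notation and derives two standard facts of dynamic
programming.

\noindent\textbf{Beliefs.} For $b\in[0,1]$, put
$r(b)\triangleq(1-b)r_{\sH}+br_{\sC}$ and
$c(b,a)\triangleq(1-b)c(\sH,a)+bc(\sC,a)$. By \eqref{eq:dyn}, a node that
survives action $a$ at belief $b$ is compromised with probability $q_a(b)$,
where
\begin{equation*}
q_{\aR}(b)=\pA,\quad
q_{\aW}(b)=\frac{(1-b)r_{\sH}\pA+br_{\sC}(1-\pU)}{r(b)}.
\end{equation*}
The second expression is a weighted mean of $\pA$ and $1-\pU$. Hence A and B
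give, for both actions,
\begin{equation}\label{eq:q}
q_a(0)=\pA,\qquad 0<\pA\leq q_a(b)<1.
\end{equation}
Given a prior $q\in(0,1)$, the observation $o$ has probability
$z_o(q)\triangleq(1-q)Z(o\mid\sH)+qZ(o\mid\sC)$ and yields the posterior
$\beta_o(q)\triangleq qZ(o\mid\sC)/z_o(q)$. By D, $z_o(q)>0$ and
$\beta_o(q)\in(0,1)$. All beliefs that occur therefore lie in $(0,1)$.

\noindent\textbf{Plans.} A \textit{plan} at time $t$ is a deterministic rule
that obeys \eqref{eq:btr} and selects the actions from time $t$ onward, using
only the observations received after time $t$. Randomized strategies are
mixtures of plans and offer no gain. If $T<\infty$, the only plan at time
$T+1$ is the empty one, which costs $0$.

Let $L_\sigma(b)$ be the expected remaining cost of the plan $\sigma$ for a
live node that is compromised with probability $b$. Conditioning on the state
shows that $L_\sigma$ is \textit{affine}. With
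$\bar r\triangleq\max(r_{\sH},r_{\sC})<1$, we have
$|L_\sigma|\leq K\triangleq\max|c|/(1-\bar r)$. Let
$V_t(b)\triangleq\inf_\sigma L_\sigma(b)$, taken over the plans at time $t$.
We call $\sigma$ \textit{optimal at $b$} if $L_\sigma(b)=V_t(b)$.

A plan at time $t\leq T$ is a pair $(a,\tau)$. Here $a$ is an action allowed
at time $t$, and $\tau=(\tau_o)_{o\in\mathcal{O}}$ lists a plan at time $t+1$
for each observation. Conditioning on the first step gives
\begin{equation}\label{eq:L}
L_{(a,\tau)}(b)=c(b,a)+r(b)\,M_\tau(q_a(b)),
\end{equation}
where $M_\tau$ is the affine function
\begin{align*}
M_\tau(q)\triangleq{}&(1-q)\sum_oZ(o\mid\sH)L_{\tau_o}(0)\\
&+q\sum_oZ(o\mid\sC)L_{\tau_o}(1).
\end{align*}
For $q\in(0,1)$ we can also write
$M_\tau(q)=\sum_oz_o(q)L_{\tau_o}(\beta_o(q))$. The weights are positive and
the $\tau_o$ can be chosen independently. This gives the first fact.

\textbf{(F1)} \textit{If $(a,\tau)$ is optimal at $b$, then $\tau$ minimizes
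$M_\tau(q)$ for $q=q_a(b)$, and each $\tau_o$ is optimal at
$\beta_o(q)\in(0,1)$.}

Taking infima in \eqref{eq:L} likewise gives Bellman's equation
\begin{equation*}
V_t(b)=\min_a\Big[c(b,a)+r(b)\sum_oz_o(q)V_{t+1}(\beta_o(q))\Big],
\end{equation*}
where $q=q_a(b)$ and $a$ ranges over the allowed actions. Follow minimizing
actions for $n$ steps, or until the horizon ends. The equation then expresses
$V_t(b)$ as the expected cost of those steps plus a remainder of absolute
value at most $K\bar r^{\,n}$. Letting $n\to\infty$ gives the second fact.

\textbf{(F2)} \textit{A strategy that always takes a minimizing action is
optimal. In particular, an optimal plan exists for every $t$ and $b$.}

\section{Proof of Theorem \ref{thm}}\label{app:thm}
For a given time $t\leq T$, let $\rho$ minimize $M_\rho(\pA)$. By (F2), we
can take each $\rho_o$ optimal at $\beta_o(\pA)$. From \eqref{eq:q} and
\eqref{eq:L}, every plan at time $t$ satisfies
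\begin{equation}\label{eq:zero}
L_{(a,\tau)}(0)=c(\sH,\aW)+a+r_{\sH}M_\tau(\pA).
\end{equation}
Consequently,
\begin{equation}\label{eq:V0}
V_t(0)\geq c(\sH,\aW)+r_{\sH}M_\rho(\pA),
\end{equation}
with equality if waiting is allowed at time $t$.

\begin{lemma}\label{lem}
Under the assumptions of Thm.~\ref{thm}, if a plan $\sigma$ at time $t$ is
optimal at some $b\in(0,1)$, then $L_\sigma(0)\leq V_t(0)+1$.
\end{lemma}
\begin{proof}
Let $\delta\in[0,2K]$ be the supremum of the regret $L_\sigma(0)-V_t(0)$ over
all times $t$ and all such plans. The empty plan has no regret, so let
$\sigma=(a,\tau)$ be optimal at $b\in(0,1)$, and put
$g\triangleq M_\tau-M_\rho$. By \eqref{eq:zero} and \eqref{eq:V0}, the regret
of $\sigma$ is at most $a+r_{\sH}\,g(\pA)$. There are two cases.
\begin{enumerate}
\item If $a=\aR$, then $g(\pA)=0$ by (F1). The regret is at most $1$.
\item If $a=\aW$, then $g(q_{\aW}(b))\leq0$ by (F1). Also by (F1), each
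$\tau_o$ is optimal at a belief in $(0,1)$, so
\begin{equation*}
g(0)=\sum_oZ(o\mid\sH)\big[L_{\tau_o}(0)-L_{\rho_o}(0)\big]\leq\delta.
\end{equation*}
Since $g$ is affine and $0\leq\pA\leq q_{\aW}(b)$, we get
$g(\pA)\leq\delta$. The regret is at most $r_{\sH}\delta$.
\end{enumerate}
Hence $\delta\leq\max(1,r_{\sH}\delta)$. As $r_{\sH}<1$, this forces
$\delta\leq1$.
\end{proof}

Now fix $t\leq T$. If recovery is mandatory at $t$, set $\alpha^\star_t=0$.
Otherwise, consider the line $\ell\triangleq L_{(\aR,\rho)}$. Since
$q_{\aR}\equiv\pA$, it follows from \eqref{eq:L} that $(\aR,\rho)$ is a
cheapest plan that starts with a recovery, at every belief. Among beliefs in
$(0,1)$, waiting is therefore the minimizing action on
\begin{equation*}
\mathcal{W}_t\triangleq\{b\in(0,1):V_t(b)<\ell(b)\},
\end{equation*}
and recovery is a minimizing action elsewhere.

Let $b\in\mathcal{W}_t$, and let $\sigma$ be optimal at $b$. Then
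\begin{equation*}
L_\sigma(b)<\ell(b),\qquad
L_\sigma(0)\overset{(a)}{\leq}V_t(0)+1\overset{(b)}{=}\ell(0),
\end{equation*}
where (a) is Lemma~\ref{lem}, and (b) follows from \eqref{eq:zero} and
equality in \eqref{eq:V0}. Both functions are affine, so $L_\sigma<\ell$ on
$(0,b]$ and slightly beyond $b$. Thus $\mathcal{W}_t=(0,\alpha^\star_t)$ for
some $\alpha^\star_t\in[0,1]$. The strategy \eqref{eq:thr} always takes a
minimizing action, and it is optimal by (F2). \qed

\section{Proof of Corollary \ref{cor}}\label{app:cor}
For (i), take the strategy of Thm.~\ref{thm} with $T=\infty$. It satisfies
\eqref{eq:btr} and attains the least possible value $\E_\pi[J]=0$.

For (ii), we use Dinkelbach's device for ratios \cite{dink}. Let
$\lambda\triangleq\inf_\pi\bar J(\pi)$. The cost function $\cN-\lambda$ meets
the condition of Thm.~\ref{thm}, and its expected total is
$\E_\pi[N]\,(\bar J(\pi)-\lambda)$. Since $1\leq\E_\pi[N]\leq1/(1-\bar r)$,
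this total has infimum $0$. By Thm.~\ref{thm}, a threshold strategy attains
the infimum, and so has $\bar J=\lambda$.

Finally, when $T=\infty$, the plans at times $t$ and $t+\DR$ are the same,
and hence so are the thresholds constructed in Appendix~\ref{app:thm}. If
also $\DR=\infty$, the plans are the same at all times. \qed

\section{The Assumptions at the Global Level}\label{app:global}
The global problem in \cite{hs} minimizes the average of a state $s$, subject
to $s\geq f+1$ for at least a fraction $\epsilon_{\mathrm{A}}$ of the time.
Theorem~2 there assumes feasibility, a positive kernel, tail sums that
increase with the current state, and increasing differences between the tail
sums of the two actions. It concludes that some optimal strategy mixes two
rules of the form $a=1\iff s\leq\beta$. We read the assumptions as conditions
on a general kernel, with ``increasing'' in the weak sense. (The particular
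kernel displayed in \cite{hs} puts no mass on state $0$ when $a=1$, so it is
not positive.)

Take the states $\{0,1,2\}$, $f=0$, and $\epsilon_{\mathrm{A}}=\frac34$. Let
the law of the next state be
\begin{equation*}
\begin{cases}
\frac16(2,2,2)&\text{if }a=0,\\
\frac16(2,1,3)&\text{if }a=1,\ s=0,\\
\frac16(1,2,3)&\text{if }a=1,\ s\geq1.
\end{cases}
\end{equation*}
The kernel is positive and its tail sums increase with $s$. The tail-sum
differences are $(0,0,\frac16)$ for $s=0$ and $(0,\frac16,\frac16)$ for
$s\geq1$, so they increase in both indices.

Let $x$ and $y$ be the long-run frequencies of $(s=0,a=1)$ and
$(s\geq1,a=1)$. The availability is $\frac23+\frac y6$ and the objective is
$1+\frac x6+\frac y3$. The optimum is therefore $x=0$, $y=\frac12$. It is
attained by choosing $a=1$ with probability $\frac23$ in states $1$ and $2$,
and never in state $0$. Every mixture of the stated rules with $y>0$ has
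$x>0$, so none is optimal.

\begin{thebibliography}{99}
\bibitem{hs} K. Hammar and R. Stadler, ``Intrusion tolerance for networked
systems through two-level feedback control,'' arXiv:2404.01741, 2024.
\bibitem{gr} M. A. Girshick and H. Rubin, ``A Bayes approach to a quality
control model,'' \emph{Ann. Math. Statist.}, vol.~23, 1952.
\bibitem{ross} S. M. Ross, ``Quality control under Markovian deterioration,''
\emph{Management Sci.}, vol.~17, 1971.
\bibitem{lovejoyconvex} W. S. Lovejoy, ``On the convexity of policy regions
in partially observed systems,'' \emph{Oper. Res.}, vol.~35, 1987.
\bibitem{abad} C. Abad and G. Iyengar, ``A near-optimal maintenance policy
for automated DR devices,'' arXiv:1410.5496, 2014.
\bibitem{gn07} A. Grosfeld-Nir, ``Control limits for two-state partially
observable Markov decision processes,'' \emph{European J. Oper. Res.},
vol.~182, 2007.
\bibitem{benzvi} T. Ben-Zvi, T. Chernonog, and T. Avinadav, ``A two-state
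partially observable Markov decision process with three actions,''
\emph{European J. Oper. Res.}, vol.~254, 2016.
\bibitem{ss} R. D. Smallwood and E. J. Sondik, ``The optimal control of
partially observable Markov processes over a finite horizon,''
\emph{Oper. Res.}, vol.~21, 1973.
\bibitem{scarf} H. Scarf, ``The optimality of $(S,s)$ policies in the dynamic
inventory problem,'' in \emph{Mathematical Methods in the Social Sciences}.
Stanford Univ. Press, 1960.
\bibitem{albright} S. C. Albright, ``Structural results for partially
observable Markov decision processes,'' \emph{Oper. Res.}, vol.~27, 1979.
\bibitem{lovejoymono} W. S. Lovejoy, ``Some monotonicity results for
partially observed Markov decision processes,'' \emph{Oper. Res.}, vol.~35,
1987.
\bibitem{vk} V. Krishnamurthy, \emph{Partially Observed Markov Decision
Processes}. Cambridge Univ. Press, 2016.
\bibitem{mj} V. Makis and X. Jiang, ``Optimal replacement under partial
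observations,'' \emph{Math. Oper. Res.}, vol.~28, 2003.
\bibitem{thesis} K. Hammar, ``Optimal security response to network intrusions
in IT systems,'' arXiv:2502.02541, 2025.
\bibitem{apz} K. Avrachenkov, A. Piunovskiy, and Y. Zhang, ``Threshold
structure of optimal policies in restart POMDPs,'' arXiv:2608.10936, 2026.
\bibitem{gn96} A. Grosfeld-Nir, ``A two-state partially observable Markov
decision process with uniformly distributed observations,''
\emph{Oper. Res.}, vol.~44, 1996.
\bibitem{dink} W. Dinkelbach, ``On nonlinear fractional programming,''
\emph{Management Sci.}, vol.~13, 1967.
\end{thebibliography}
\end{document}
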